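\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathop{\mathbf{F}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}}\nolimits}
\newcommand{\WU}{\mathbin{\mathbf{W}}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\Pop}{\mathrm{Pop}}
\newcommand{\Ker}{\mathrm{Ker}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\Dtwo}{\mathbf{\Delta}^0_2}
\newcommand{\Stwo}{\mathbf{\Sigma}^0_2}
\newcommand{\Ptwo}{\mathbf{\Pi}^0_2}

\title{Two Traces, Two Stacks: The Decidable Input-Guarded\\
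Hyperproperties of Deterministic Recursive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hyperproperties that compare two executions of a recursive program
whose call stacks are unrelated. Programs are deterministic pushdown transducers
that accept every input stream and answer each input letter with one output
letter. Formulas have two trace quantifiers, each guarded by an $\omega$-regular
condition on the inputs, and an $\omega$-regular body.

For every body and every quantifier prefix, we determine whether model-checking
is decidable, where the program and the guards form the instance. For the prefix
$\forall\forall$, the problem is undecidable exactly if the body contains one of
two patterns, whose presence can be tested. All other bodies reduce to
equivalence of deterministic pushdown automata on finite words. They include
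noninterference under any $\omega$-regular declassification of inputs, as well
as liveness properties.

The main tool is a theorem of independent interest: equivalence of deterministic
pushdown automata on \emph{infinite} words is decidable whenever one of the two
languages is in the Borel class $\Dtwo$. Decidability was known for weak
automata, and the problem is known to be undecidable for $\Ptwo$ and $\Stwo$.
\end{abstract}

\section{Introduction}

A program keeps a secret if changing the secret does not change what an attacker
sees. Requirements of this kind compare several executions and are called
hyperproperties~\cite{CS}. They can be written in HyperLTL~\cite{HyperLTL}. For a
deterministic program with a public input $\ell$ and a public output $o$, the
formula
\[
\varphi_{\mathrm{NI}}=\forall\pi.\ \forall\pi'.\
\G(\ell_\pi\leftrightarrow\ell_{\pi'})\rightarrow\G(o_\pi\leftrightarrow o_{\pi'})
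\]
expresses noninterference~\cite{GM}.

If the program is recursive, then each of the two executions has its own call
stack, and two stacks can simulate a Turing machine. This has shaped the work on
context-free hyperproperties:
\begin{itemize}
\item D'Souza et al.\ proved that trace-based information-flow properties are
undecidable for pushdown systems~\cite{DSouza}. Pommellet and Touili proved the
same for HyperLTL, already for two quantifiers without alternation~\cite{PT}.
\item Bajwa et al.\ obtained a decidable logic by comparing only executions that
access the stack in the same pattern~\cite{Bajwa}. Gutsfeld et al.\ decide
asynchronous hyperproperties under a requirement that aligns the stacks of the
compared executions~\cite{Gutsfeld}.
\item Kuske, Winter, and Zimmermann placed the stack in the specification. Their
logic HyperVPA has decidable model-checking if the first quantifier block
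controls the stack, and undecidable model-checking if a later block
does~\cite{KWZ}.
\end{itemize}
In all of these decidable cases, one stack serves all traces. This does not cover
$\varphi_{\mathrm{NI}}$ for programs in which a secret decides which procedures
are called and for how long they run.

However, two independent stacks are not in themselves an obstacle. The premise of
$\varphi_{\mathrm{NI}}$ only concerns inputs, which a reactive program cannot
refuse. So $\varphi_{\mathrm{NI}}$ says that two deterministic pushdown
transducers have the same public output: the program, and the program with its
secret inputs overwritten by a constant. This is decidable by S\'enizergues'
theorem on the equivalence of deterministic pushdown automata
(DPDA)~\cite{Sen}. Chr\'etien, Cortier, and Delaune have used that theorem in a
similar spirit for security protocols~\cite{CCD}.

Thus, the natural question is \emph{which} hyperproperties can be verified
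without synchronizing the stacks. As traces are infinite, it leads to the
equivalence problem for DPDA on infinite words ($\omega$-DPDA). L\"oding and
Repke proved this problem decidable for weak acceptance~\cite{LR} (see
also~\cite{Loding}), and B\"ohm, G\"oller, Halfon, and Hofman proved it
undecidable for B\"uchi acceptance~\cite{BGHH}.

\subparagraph*{Our Contribution.}
We answer the question for two traces of a deterministic, input-enabled program.
We consider formulas $\mathsf{Q}\,\pi{:}g.\ \mathsf{Q}'\,\pi'{:}g'.\ \psi$, where
the guards $g,g'$ are $\omega$-regular conditions on the inputs and the body
$\psi$ is an $\omega$-regular condition on inputs and outputs. For each
individual body, we classify the problem whose instances consist of a program and
guards.

Our main result (Theorem~\ref{thm:main}) states that for the prefix
$\forall\forall$ there are exactly two sources of undecidability. A
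\emph{corner} lets the body express, arbitrarily late, that two events do not
both occur. A \emph{tail pattern} lets it compare the limit behavior of the two
traces while forgiving finitely many differences. For a body with neither
pattern, model-checking is decidable, and it is in polynomial time or at least as
hard as DPDA equivalence. For example, it is decidable for the bodies
\[
\G(o_\pi\leftrightarrow o_{\pi'}),\qquad
\F o_\pi\leftrightarrow\F o_{\pi'},\qquad
\G\F o_\pi\leftrightarrow\F\G o_{\pi'},
\]
and undecidable for
\[
\G(o_\pi\rightarrow o_{\pi'}),\qquad
\F\G(o_\pi\leftrightarrow o_{\pi'}),\qquad
\G\F o_\pi\leftrightarrow\G\F o_{\pi'}.
\]
With a quantifier alternation, model-checking is decidable exactly if the body
ignores all but a bounded number of outputs of the inner trace
(Theorem~\ref{thm:alt}).

The hard part is to show that there is no third source of undecidability. To this
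end, we prove that equivalence of $\omega$-DPDA is decidable as soon as one of
the two languages is in $\Dtwo$ (Theorem~\ref{thm:delta}). Weak automata only
recognize finite Boolean combinations of open sets, whereas the $\Dtwo$ languages
of $\omega$-DPDA reach transfinite levels of Hausdorff's difference hierarchy. We
show that a computable finite set of periodic tails determines all these levels
at once. Together with~\cite{BGHH}, this yields the exact topological border for
the equivalence problem (Corollary~\ref{cor:wadge}).

\section{Preliminaries}

\subparagraph*{Words and Topology.}
We write $w[m,n)$ for the infix $w(m)\cdots w(n-1)$ of a word $w$, and identify a
tuple of words of equal length with a word over the product alphabet. For a
finite alphabet $X$, the set $X^\omega$ carries the Cantor topology, and $\cl$
denotes closure. A set $L$ is \emph{dense in} a closed set $K$ if
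$\cl(L\cap K)=K$. The class $\Stwo$ contains the countable unions of closed sets,
$\Ptwo$ contains their complements, and $\Dtwo=\Stwo\cap\Ptwo$.

\subparagraph*{Regular Languages.}
We represent $\omega$-regular languages by B\"uchi automata and use their
standard properties~\cite{PP}. A morphism $\eta\colon X^+\to S$ into a finite
semigroup \emph{recognizes} $L\subseteq X^\omega$ if membership of a product
$u_0u_1\cdots$ of nonempty words in $L$ depends only on the sequence
$\eta(u_0),\eta(u_1),\ldots$. Given finitely many $\omega$-regular languages, one
can compute a morphism that recognizes all of them.

An $\omega$-regular language $L$ has a finite number $N$ of \emph{residuals}
$u^{-1}L=\{x\mid ux\in L\}$. A residual is \emph{deep} if it equals $u^{-1}L$ for
infinitely many $u$. By pumping, $u^{-1}L$ is deep whenever $|u|\ge N$, and for
every deep residual there are nonempty words $w_1,w_2,w_3$ such that it equals
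$(w_1w_2^nw_3)^{-1}L$ for all $n\ge0$.

\subparagraph*{Pushdown Machines and Programs.}
A \emph{machine} has a finite set $Q$ of states, an initial state $q_I$, an input
alphabet $X$, a stack alphabet $\Gamma$, and a bottom symbol $\bot\notin\Gamma$.
Each state is \emph{reading} or \emph{internal}. For every top stack symbol, a
reading state has exactly one transition per input letter, and an internal state
has exactly one transition, which reads no input. A transition changes the state
and replaces the top symbol by at most two symbols, without removing or adding
$\bot$. A configuration $(q,\gamma)$ consists of a state and a stack word with
its top on the right. The initial configuration is $(q_I,\bot)$. We also allow
stack words without $\bot$; no transition is enabled on the empty one. A set of
configurations is \emph{regular} if, for each state, its stack words form a
regular language.

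We require that no reachable configuration starts an infinite run that reads no
input. Hence, every $x\in X^\omega$ has exactly one run from the initial
configuration, and every $u\in X^*$ leads to exactly one configuration
$\conf(u)$ with a reading state. A \emph{DPDA} is a machine that accepts $u$ if
the state of $\conf(u)$ is in a given set. An \emph{$\omega$-DPDA} is a machine
that accepts $x$ if the set of states visited infinitely often on $x$ is in a
given family (a Muller condition). These definitions are effectively equivalent
to the usual ones~\cite{HU,CG}.

A \emph{program} $P$ is a machine whose reading states are labeled by letters of
an output alphabet $O$. Its output $P(x)\in O^\omega$ on $x\in X^\omega$ has the
label of $\conf(x[0,n+1))$ at position $n$. Thus, the first $n$ outputs depend
only on the first $n$ inputs. A bounded nondeterministic choice per round can be
modeled by an additional input. Internal divergence can be detected~\cite{HU} and
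modeled by a sink state with a special output.

We rely on the following known results.

\begin{proposition}\label{prop:known}\hfill
\begin{enumerate}
\item\label{k:sen} Equivalence of DPDA is decidable~\cite{Sen}.
\item\label{k:reg} Given a machine and a finite automaton reading its
transitions, the configurations reachable from a given one by an accepted run
form a regular set. Given a B\"uchi automaton reading transitions, so do the
configurations in which an accepted infinite run starts. Both sets are computable
in polynomial time~\cite{BEM,CH}.
\item\label{k:pred} Given a program and finitely many regular sets of its
configurations, one can construct a program that additionally outputs, after
reading $u$, which of the sets contain $\conf(u)$. This is done by storing states
of finite automata on the stack~\cite{HU}.
\item\label{k:mso} The monadic second-order theory of the graph of reachable
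configurations of a machine is decidable~\cite{MS}.
\end{enumerate}
\end{proposition}

By item~\ref{k:reg}, given a program $P$ and a B\"uchi automaton over
$X\times O$, one can decide in polynomial time whether the automaton accepts
$(x,P(x))$ for some $x$. We call this a \emph{single-trace check}.

\section{Guarded Hyperproperties}

In this section, we define the model-checking problems, state their
classification, and prove the lower bounds.

\subsection{Formulas}

Fix an alphabet $I$ of visible inputs and an output alphabet $O$. A \emph{body}
is an $\omega$-regular set $\psi$ of triples $(d,a,b)$ with
$d\in(I\times I)^\omega$ and $a,b\in O^\omega$. Here, $d$ holds the visible
inputs of both traces, and $a$ and $b$ are their outputs. Every quantifier-free
HyperLTL formula with two trace variables defines a body.

A program may have more inputs than the body mentions. So let $P$ be a program
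with outputs in $O$ and an arbitrary input alphabet $X$, equipped with a map
$\iota\colon X\to I$ that we apply letterwise. A pair $(x,x')$ of inputs
\emph{satisfies} $\psi$ if $((\iota(x),\iota(x')),P(x),P(x'))\in\psi$. For
quantifiers $\mathsf{Q},\mathsf{Q}'$ and $\omega$-regular \emph{guards}
$g\subseteq X^\omega$ and $g'\subseteq(X\times X)^\omega$, we define
\[
P\models\mathsf{Q}\,\pi{:}g.\ \mathsf{Q}'\,\pi'{:}g'.\ \psi
\quad\text{if}\quad
\mathsf{Q}\,x\in g\ \ \mathsf{Q}'\,x'\text{ with }(x,x')\in g'\colon\
(x,x')\text{ satisfies }\psi .
\]
The problem $\MC_{\mathsf{Q}\mathsf{Q}'}(\psi)$ asks whether this holds, given
$P$, $\iota$, $g$, and $g'$. No assumption relates the stacks of the two runs. By
negation, it suffices to study the prefixes $\forall\forall$ and
$\forall\exists$.

\subsection{The Classification}

\begin{definition}[Corner, cross]
Let $\psi'$ be a deep residual of a body $\psi$, and let $d,a_0,a_1,b_0,b_1$ be
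infinite words. Consider the set of all $(i,j)\in\{0,1\}^2$ with
$(d,a_i,b_j)\in\psi'$. The words form a \emph{corner} of $\psi$ if this set is
$\{(0,0),(0,1),(1,0)\}$, and a \emph{cross} if it is $\{(0,0),(1,1)\}$.
\end{definition}

Having no corner means that, for each fixed $d$, every deep residual is a
difunctional relation in the sense of Riguet~\cite{Riguet}.

\begin{definition}[Tail pattern]
Let $\hat d,\hat a,\hat b$ be nonempty finite words of equal length, and let
$d,a_0,a_1,b_0,b_1$ be nonempty finite words of equal length. For
$\sigma,\sigma'\in\{0,1\}^\omega$, let
\[
\langle\sigma,\sigma'\rangle=
\bigl(\hat d\,d^\omega,\ \hat a\,a_{\sigma(0)}a_{\sigma(1)}\cdots,\
\hat b\,b_{\sigma'(0)}b_{\sigma'(1)}\cdots\bigr).
\]
The words form a \emph{tail pattern} of $\psi$ if
$\langle\sigma,\sigma'\rangle\in\psi$ whenever $\sigma$ and $\sigma'$ differ at
only finitely many positions, but $\langle1^\omega,0^\omega\rangle\notin\psi$.
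\end{definition}

\begin{theorem}\label{thm:main}
Let $\psi$ be a body.
\begin{enumerate}
\item If $\psi$ has a corner or a tail pattern, then
$\MC_{\forall\forall}(\psi)$ is undecidable.
\item Otherwise, $\MC_{\forall\forall}(\psi)$ is decidable, uniformly in $\psi$.
In this case, it is in polynomial time (for fixed $\psi$) if $\psi$ has no cross,
and DPDA equivalence reduces to it in polynomial time if $\psi$ has a cross.
\end{enumerate}
\end{theorem}

A body is \emph{one-sided} if, for each of its deep residuals $\psi'$, membership
of $(d,a,b)$ in $\psi'$ does not depend on $b$.

\begin{theorem}\label{thm:alt}
$\MC_{\forall\exists}(\psi)$ is decidable if and only if $\psi$ is one-sided.
\end{theorem}

The lower bounds are proven in Section~\ref{sec:lower} and the upper bounds in
Section~\ref{sec:dec}.

\begin{example}\hfill
\begin{enumerate}
\item A safety body, i.e., a closed one, has no tail pattern, since
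$\langle1^\omega,0^\omega\rangle$ is the limit of the words
$\langle1^\omega,0^n1^\omega\rangle$. The body
$\G(o_\pi\leftrightarrow o_{\pi'})$ has no corner either. Hence, one can decide
whether any two inputs in a given $\omega$-regular relation yield the same public
output. This is noninterference, with the relation describing which information
about the input is declassified.
\item The progress-insensitive variant
$(o_\pi\leftrightarrow o_{\pi'})\WU(\mathit{div}_\pi\vee\mathit{div}_{\pi'})$,
where $\WU$ is the weak until, stops comparing outputs when one run diverges. It
has the corner $a_0=b_0=\{\mathit{div}\}^\omega$, $a_1=\{o\}^\omega$,
$b_1=\emptyset^\omega$.
\item The bodies $\F\G(o_\pi\leftrightarrow o_{\pi'})$ and
$\G\F o_\pi\leftrightarrow\G\F o_{\pi'}$ have no corner. They have a tail pattern
with $a_0=b_0=\emptyset$ and $a_1=b_1=\{o\}$.
\item The body $\G\F o_\pi\leftrightarrow\F\G o_{\pi'}$ has no corner. In a tail
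pattern, both sides of the equivalence would be true on one of
$\langle0^\omega,0^\omega\rangle$ and $\langle1^\omega,1^\omega\rangle$, and
false on the other. Then $\langle(01)^\omega,(01)^\omega\rangle$ would make the
left side true and the right side false. So there is no tail pattern.
\end{enumerate}
\end{example}

The classification is effective.

\begin{lemma}
It is decidable whether a given body has a corner, has a cross, has a tail
pattern, or is one-sided.
\end{lemma}

\begin{proof}
The deep residuals can be computed. For each of them, the questions about
corners, crosses, and one-sidedness are emptiness questions for $\omega$-regular
languages.

Let $\eta$ be a morphism into $S$ that recognizes $\psi$. Whether given words
form a tail pattern depends only on $\eta(\hat d,\hat a,\hat b)$ and on the four
values $\eta(d,a_i,b_j)$. The possible quadruples of values form the subsemigroup
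of $S^4$ generated by those of words of length one. So we can compute a finite
list of candidates that covers all combinations of values. Each candidate is
checked by an inclusion test and a membership test for $\omega$-regular
languages.
\end{proof}

\subsection{Bodies with Undecidable Model-Checking}\label{sec:lower}

It is undecidable whether two DPDA accept disjoint languages~\cite{HU}. It is
also undecidable whether the image of a DPDA language under a letter-to-letter
map is universal. Indeed, every context-free language is accepted by a pushdown
automaton without $\varepsilon$-transitions, and a DPDA can check the accepting
transition sequences of that automaton. Letting the inner trace supply such a
sequence is the idea of the undecidability proof in~\cite{KWZ}, and we reuse it
for item~3 below.

\begin{lemma}\label{lem:corner}\hfill
\begin{enumerate}
\item If $\psi$ has a corner, then $\MC_{\forall\forall}(\psi)$ is undecidable.
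\item If $\psi$ has a cross, then DPDA equivalence reduces to
$\MC_{\forall\forall}(\psi)$ in polynomial time.
\item If $\psi$ is not one-sided, then $\MC_{\forall\exists}(\psi)$ is
undecidable.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first two cases, let $\psi',d,a_0,a_1,b_0,b_1$ be the corner or the cross.
In the third case, choose them such that $\psi'$ is a deep residual, $a_0=a_1$,
and $(d,a_i,b_j)\in\psi'$ if and only if $j=1$. We may assume that the five words
are ultimately periodic, as the suitable tuples form a nonempty $\omega$-regular
language. Choose nonempty $w_1,w_2,w_3$ with
$(w_1w_2^nw_3)^{-1}\psi=\psi'$ for all $n$.

Let $D$ and $D'$ be DPDA over $\Lambda$ and $\Lambda'$, and let
$h\colon\Lambda'\to\Lambda$. Write $D(v)=1$ if $D$ accepts $v$ and $D(v)=0$
otherwise. Let
$X=I\times(\Lambda\cup\Lambda'\cup\{\mathsf{L},\mathsf{R},\#,\square\})$ and let
$\iota$ be the first projection. The \emph{left code} of
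$v=v_1\cdots v_n\in\Lambda^*$ is the input whose second component is
\[
\mathsf{L}\,\square^{|w_1|-1}\;v_1\square^{|w_2|-1}\cdots
v_n\square^{|w_2|-1}\;\#\,\square^\omega
\]
and whose first component is the first $I$-track of $w_1w_2^nw_3$ followed by
that of $d$. The \emph{right code} of $v'\in(\Lambda')^*$ is defined in the same
way, with $\mathsf{R}$ and the second $I$-track.

On the left code of $v$, the program simulates $D$ on $v$ and outputs the first
$O$-track of $w_1w_2^nw_3$, followed by $a_{D(v)}$. It starts a copy of $w_2$ at
each $v_k$ and starts $w_3$ at $\#$. On the right code of $v'$, it simulates $D'$
and outputs the second $O$-track, followed by $b_{D'(v')}$. Its behavior on other
inputs is arbitrary. Let $g$ be the set of left codes, and let $g'$ pair the left
code of $h(v')$ with the right code of $v'$, for all $v'$. Both guards are
$\omega$-regular, and such a pair satisfies $\psi$ if and only if
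\[
(d,a_{D(h(v'))},b_{D'(v')})\in\psi'.
\]
In the first two cases, let $h$ be the identity. Then the $\forall\forall$
formula holds if and only if $L(D)\cap L(D')=\emptyset$ (for a corner) or
$L(D)=L(D')$ (for a cross). In the third case, the $\forall\exists$ formula holds
if and only if $h(L(D'))=\Lambda^*$. For fixed $\psi$, the construction takes
polynomial time.
\end{proof}

For the body $\G\F o_\pi\leftrightarrow\G\F o_{\pi'}$, the next lemma is the
undecidability of equivalence for deterministic B\"uchi pushdown automata, due to
B\"ohm et al.~\cite{BGHH}. We give a reduction that works for every tail pattern.
Intuitively, one run may use its stack for another task for finitely long,
because the body lets it catch up afterwards.

\begin{lemma}\label{lem:tail}
If $\psi$ has a tail pattern, then $\MC_{\forall\forall}(\psi)$ is undecidable.
\end{lemma}

\begin{proof}
Let $D,D'$ be DPDA over $\Lambda$, and let $X$ and $\iota$ be as above. Consider
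words $\kappa=v_0\#v_1\#\cdots$ with $v_k\in\Lambda^*$ for all $k\ge0$. The left
code of $\kappa$ has the first $I$-track of $\hat d\,d^\omega$ as its first
component and
\[
\mathsf{L}\,\square^{|\hat d|-1}\;\kappa(0)\,\square^{|d|-1}\;
\kappa(1)\,\square^{|d|-1}\cdots
\]
as its second. The right code uses the second $I$-track and $\mathsf{R}$. Let $g$
be the set of left codes, and let $g'$ pair the two codes of each $\kappa$.

The program maintains a bit $i$. On a left code, it outputs $\hat a$ and then,
for each letter of $\kappa$, the word $a_i$ for the current value of $i$.
Initially $i=1$. The program simulates $D$ on each $v_k$, sets $i=D(v_k)$ at the
following $\#$, and clears its stack. On a right code, it outputs $\hat b$ and
then the words $b_i$. Here, initially $i=0$, and the program simulates $D'$ on
$v_0,v_1,\ldots$ without changing $i$, until $D'$ rejects one of these words.
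From the next word on, it updates $i$ using $D$, as on a left code. Thus, the two
codes of $\kappa$ produce a triple $\langle\sigma,\sigma'\rangle$.

If $v\in L(D)\cap L(D')$, then $\kappa=(v\#)^\omega$ produces
$\langle1^\omega,0^\omega\rangle\notin\psi$. Now assume that the two languages
are disjoint, and consider any $\kappa$. If $D'$ rejects some $v_k$, then the two
bits agree after $v_{k+1}\#$. Otherwise, $D$ rejects every $v_k$, so both bits
are $0$ after $v_0\#$. In both cases, $\langle\sigma,\sigma'\rangle\in\psi$.
Hence, the formula holds if and only if $L(D)\cap L(D')=\emptyset$.
\end{proof}

\section{Equivalence of Deterministic \boldmath$\omega$-Pushdown Automata}

In this section, we develop a method for comparing two machines with unrelated
stacks on infinite inputs. Its first consequence is the following theorem.

\begin{theorem}\label{thm:delta}
It is decidable whether the language of an $\omega$-DPDA is in $\Dtwo$.
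Equivalence of two $\omega$-DPDA is decidable provided that at least one of their
languages is in $\Dtwo$.
\end{theorem}

For example, consider the words $a^nw$ where $w\in\{b,c\}^\omega$ contains an
even number of $c$'s, and at most $n$ of them. They form an $\omega$-DPDA
language in $\Dtwo$. No weak automaton recognizes it, since the verdict on the
continuation $b^\omega$ can be forced to change $n$ times after $a^n$.

\subsection{Hausdorff Chains}

A \emph{deterministic pair} $(L^0,L^1)$ consists of two subsets of $X^\omega$
that are recognized by one machine with two Muller conditions. They need not be
complementary. We apply Hausdorff's classical construction of residues
(see~\cite[Section~22.E]{Kechris}) to such a pair. For an ordinal
$\alpha=\lambda+n$, with $\lambda$ zero or a limit and $n$ finite, let
$[\alpha]=n\bmod2$. For closed $K\subseteq X^\omega$, define
\[
H_0(K)=K,\qquad
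H_{\alpha+1}(K)=\cl\bigl(H_\alpha(K)\cap L^{[\alpha]}\bigr),\qquad
H_\lambda(K)=\bigcap_{\alpha<\lambda}H_\alpha(K)\ \text{ for limits }\lambda .
\]
This is a descending chain of closed sets. We write $H_\alpha$ for
$H_\alpha(X^\omega)$.

A closed set is determined by its finite prefixes, of which there are countably
many. So there is a countable $\alpha$ with $H_\alpha=H_{\alpha+2}$, and the
chain is constant from there on. We call its final value the \emph{kernel}
$\Ker(L^0,L^1)$. Both $L^0$ and $L^1$ are dense in the kernel, and by induction
on $\alpha$, it contains every closed set with this property.

\begin{lemma}\label{lem:chain}
Let $K,K'$ be closed and let $\alpha$ be an ordinal.
\begin{enumerate}
\item\label{c:union} $H_\alpha(K\cup K')=H_\alpha(K)\cup H_\alpha(K')$.
\item\label{c:map} If $\phi\colon K\to X^\omega$ is continuous and maps
$K\cap L^j$ into $L^j$ for $j=0,1$, then $\phi(H_\alpha(K))\subseteq H_\alpha$.
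\end{enumerate}
\end{lemma}

\begin{proof}
Both claims follow by induction on $\alpha$. For the first, closure commutes with
finite unions. At a limit, a point that lies in the union at all earlier stages
lies in the same one of the two sets at all of them, as both chains are
descending. For the second, use $\phi(\cl(M))\subseteq\cl(\phi(M))$ for
$M\subseteq K$ at successor stages; limit stages are immediate.
\end{proof}

\begin{lemma}\label{lem:kernel}
It is decidable whether the kernel of a deterministic pair is empty.
\end{lemma}

\begin{proof}
We claim that the kernel is nonempty if and only if there is a nonempty set $C$
of reachable configurations such that, for every $c\in C$ and $j\in\{0,1\}$, some
infinite run from $c$ stays in $C$ and satisfies the Muller condition of $L^j$.
The existence of such a run is expressible in the modal $\mu$-calculus, hence in
monadic second-order logic~\cite{GTW}. So the claim and
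Proposition~\ref{prop:known}.\ref{k:mso} prove the lemma.

If the kernel is nonempty, let $C$ contain all configurations on the runs of its
words. Suppose $c$ occurs on the run of such a word after $u$ has been read. By
density, some word of $L^j$ in the kernel has the prefix $u$. By determinism, its
run passes through $c$, and it stays in $C$.

Conversely, given $C$, fix a finite run $\rho$ from the initial configuration to
a configuration in $C$. The words whose run begins with $\rho$ and then stays in
$C$ form a nonempty closed set. Both $L^j$ are dense in it, since we can leave
such a run at any point after $\rho$ and continue with the run provided for $j$.
\end{proof}

\subsection{Finitely Many Tails Suffice}

For $Z\subseteq X^+$, let $T_Z=\{uz^\omega\mid u\in X^*,\ z\in Z\}$. We show that
one finite set $Z$ serves all levels of the chain. The idea is to replace the
tail of a run by the iteration of a fixed loop. The difficulty is that the loop
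changes the stack, and the level of a word also depends on nearby words whose
runs pop that stack. We therefore insert the loop at a place where the relevant
runs can pop its contribution without changing their state.

\begin{lemma}\label{lem:dense}
Given a deterministic pair $(L^0,L^1)$, one can compute a finite
$Z\subseteq X^+$ such that
\[
\cl(H_\alpha\cap L^j\cap T_Z)=\cl(H_\alpha\cap L^j)
\qquad\text{for all ordinals $\alpha$ and all $j\in\{0,1\}$.}
\]
\end{lemma}

\begin{proof}
For $\tau\in\Gamma^*$, let $\Pop(\tau)$ be the set of pairs $(p,p')$ of states
such that some run leads from $(p,\tau)$ to $(p',\varepsilon)$. The relation
$\Pop(\tau\tau')$ is $\Pop(\tau')$ followed by $\Pop(\tau)$. So the words $\tau$
with a given value of $\Pop$ form a computable regular language.

A \emph{loop} is a finite run from $(q,Y)$ to $(q,\tau Y)$, for a stack symbol
$Y$ and some $\tau\in\Gamma^*$, that reads a nonempty word. (If $Y=\bot$, then
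$\tau=\varepsilon$.) Its \emph{signature} is $(q,Y,U,\Pop(\tau))$, where $U$ is
the set of states it visits. There are finitely many signatures, and by
Proposition~\ref{prop:known}.\ref{k:reg} we can decide which ones occur. For each
of those, we find one loop by enumeration. Let $Z$ be the set of words read by
the chosen loops.

Let $x\in H_\alpha\cap L^j$ and let $u$ be a prefix of $x$. We have to find a
word in $H_\alpha\cap L^j\cap T_Z$ with the prefix $u$.

\emph{Choosing the loop.}
Let $U$ be the set of states visited infinitely often on $x$. A \emph{step} of a
run is a position whose stack height is at most that of every later position.
Every infinite run has infinitely many steps. So we can choose steps of the run
on $x$, all after $u$ has been read, with configurations
\[
c_i=(q,\gamma_iY),\qquad\gamma_{i+1}=\gamma_i\beta_i\qquad(i\ge1),
\]
such that the run from $c_i$ to $c_{i+1}$ reads a nonempty word and visits
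exactly the states in $U$. By Ramsey's theorem, we may also assume that
$\Pop(\beta_i\cdots\beta_{i'-1})$ is the same relation $\Pi$ for all $i<i'$. Let
$u_i$ be the prefix of $x$ read up to $c_i$. The run from $c_1$ to $c_2$ shows
that the signature $(q,Y,U,\Pi)$ occurs. Suppose the loop chosen for it reads
$z\in Z$ and ends in $(q,\tau Y)$.

For every $i$, the run on $u_iz^\omega$ visits exactly the states in $U$
infinitely often. Hence, $u_iz^\omega\in L^j\cap T_Z$. It remains to show
$u_iz^\omega\in H_\alpha$ for some $i$.

\emph{Choosing the place.}
Let $m=|Q|+1$ and $K=u_mX^\omega$. The run on any $x'\in K$ agrees with the run
on $x$ up to $c_m$. For $i\le m$, we say that $x'$ \emph{exposes $\gamma_i$ in
state $p$} if its run reaches the stack $\gamma_i$ after $c_m$, and is in state
$p$ the first time it does so. For $J\subseteq Q$, let $K_{i,J}$ be the set of
those $x'\in K$ that do not expose $\gamma_i$ in a state outside $J$. This set is
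closed. Call $(i,J)$ \emph{good} if $J=\emptyset$, or if $J=\{p\}$ with
$(p,p)\in\Pi$.

The sets $K_{i,J}$ with good $(i,J)$ cover $K$. Indeed, if $x'$ does not expose
$\gamma_1$, then $x'\in K_{1,\emptyset}$. Otherwise, it exposes all of
$\gamma_m,\ldots,\gamma_1$, and as $m>|Q|$, it exposes some $\gamma_i$ and
$\gamma_{i'}$ with $i<i'$ in the same state $p$. The run in between shows
$(p,p)\in\Pop(\beta_i\cdots\beta_{i'-1})=\Pi$, and $x'\in K_{i,\{p\}}$.

Thus, $X^\omega$ is the union of these finitely many closed sets and the closed
set $X^\omega\setminus K$, which does not contain $x$. By
Lemma~\ref{lem:chain}.\ref{c:union}, there is a good $(i,J)$ with
$x\in H_\alpha(K_{i,J})$.

\emph{Inserting the loop.}
For $n\ge1$, we define $\phi_n\colon K_{i,J}\to X^\omega$ as follows. Note that
$u_iz^n$ leads to the configuration $(q,\gamma_i\tau^nY)$.
\begin{itemize}
\item If $x'=u_it$ does not expose $\gamma_i$, let $\phi_n(x')=u_iz^nt$. From
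$(q,\gamma_i\tau^nY)$, the run on this word takes the transitions that the run on
$x'$ takes from $c_i$.
\item If $x'$ exposes $\gamma_i$, then $J=\{p\}$ and it does so in state $p$.
Write $x'=u_irt$, where $r$ is read between $c_i$ and the exposure. Since
$(p,p)\in\Pi=\Pop(\tau)$, we can fix a run from $(p,\tau^n)$ to
$(p,\varepsilon)$, independently of $x'$. Let $r_n$ be the word it reads, and let
$\phi_n(x')=u_iz^nr\,r_nt$. The run on this word passes through
$(q,\gamma_i\tau^nY)$, $(p,\gamma_i\tau^n)$, and $(p,\gamma_i)$, and then
continues like the run on $x'$.
\end{itemize}
In both cases, the runs on $x'$ and $\phi_n(x')$ end with the same infinite
sequence of transitions. So $\phi_n$ preserves membership in $L^0$ and in $L^1$.

Furthermore, $\phi_n$ is continuous. Let two words of $K_{i,J}$ share their first
$k\ge|u_m|$ letters. Their runs agree until the next letter is read. Either both
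expose $\gamma_i$ in this common part, with the same $r$, or neither does. In
both cases, their images share at least the first $k$ letters.

Lemma~\ref{lem:chain}.\ref{c:map} now yields $\phi_n(x)\in H_\alpha$ for all $n$.
As $\phi_n(x)$ begins with $u_iz^n$ and $H_\alpha$ is closed, we obtain
$u_iz^\omega\in H_\alpha$.
\end{proof}

\subsection{The Tail Test}

Let $(L^0,L^1)$ and $(\tilde L^0,\tilde L^1)$ be deterministic pairs over the
same alphabet, given by two unrelated machines. Let $Z$ be the union of the two
sets provided by Lemma~\ref{lem:dense}. The pairs \emph{pass the tail test} if
$L^j\cap T_Z=\tilde L^j\cap T_Z$ for $j=0,1$. Equal pairs clearly pass it.

\begin{lemma}\label{lem:test}
The tail test is decidable. If two pairs pass it, then for $j=0,1$,
\[
\cl(L^j)=\cl(\tilde L^j)\qquad\text{and}\qquad
L^j\cap\tilde L^{1-j}\subseteq\Ker(L^0,L^1).
\]
\end{lemma}

\begin{proof}
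For each $z\in Z$, the configurations from which $z^\omega$ has a run satisfying
a given Muller condition form a regular set. So by
Proposition~\ref{prop:known}.\ref{k:pred}, we can construct DPDA for
$\{u\mid uz^\omega\in L^j\}$ and $\{u\mid uz^\omega\in\tilde L^j\}$. Hence, the
test consists of finitely many instances of DPDA equivalence.

Assume that the test is passed. Lemma~\ref{lem:dense} remains true if $Z$ is
enlarged, so it applies to both pairs. For $\alpha=0$, it gives the equality of
the closures. Next, the chains $H_\alpha$ and $\tilde H_\alpha$ of the two pairs
coincide. This is clear at zero and at limits, and $H_\alpha=\tilde H_\alpha$
implies
\[
H_{\alpha+1}=\cl\bigl(H_\alpha\cap L^{[\alpha]}\cap T_Z\bigr)
=\cl\bigl(\tilde H_\alpha\cap\tilde L^{[\alpha]}\cap T_Z\bigr)
=\tilde H_{\alpha+1}.
\]
Finally, let $x\in L^j\cap\tilde L^{1-j}$ and assume $x\in H_\alpha$. If
$[\alpha]=j$, then $x\in H_{\alpha+1}$. Otherwise,
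$x\in\tilde H_{\alpha+1}=H_{\alpha+1}$. By induction, $x$ is in the kernel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Let $L^1$ be the language of an $\omega$-DPDA and let $L^0$ be its complement. We
recall Hausdorff's argument that $L^1\in\Dtwo$ if and only if the kernel is
empty. If $L^1\in\Dtwo$, then $L^0$ and $L^1$ are disjoint $\Ptwo$ sets. By
Baire's theorem, they cannot both be dense in a nonempty closed set. Conversely,
if the kernel is empty, then countably many sets
$H_\alpha\setminus H_{\alpha+1}$ partition $X^\omega$. Each of them is in $\Stwo$
and is contained in $L^{1-[\alpha]}$, so both languages are in $\Stwo$. The first
claim now follows from Lemma~\ref{lem:kernel}.

If $L^1\in\Dtwo$, form the pair $(\tilde L^0,\tilde L^1)$ for the second
automaton in the same way. By Lemma~\ref{lem:test}, the automata are equivalent
if and only if the pairs pass the tail test.
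\end{proof}

No weaker topological assumption suffices.

\begin{corollary}\label{cor:wadge}
Let $\mathcal{C}$ and $\mathcal{C}'$ be classes of Borel $\omega$-languages that
are closed under continuous preimages. Equivalence of two $\omega$-DPDA whose
languages are promised to be in $\mathcal{C}$ and in $\mathcal{C}'$,
respectively, is decidable if and only if
$\mathcal{C}\cap\mathcal{C}'\subseteq\Dtwo$.
\end{corollary}

\begin{proof}
Assume the inclusion. If the first language is not in $\Dtwo$, then the languages
differ, and otherwise Theorem~\ref{thm:delta} applies. If the inclusion fails,
then by Wadge's lemma~\cite[Theorem~21.14]{Kechris}, both classes contain $\Ptwo$
or both contain $\Stwo$. So they contain all languages of deterministic B\"uchi
pushdown automata, or all their complements, and equivalence is undecidable
by~\cite{BGHH}.
\end{proof}

\section{Bodies with Decidable Model-Checking}\label{sec:dec}

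We now prove the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:alt}. The
core is the following statement about two programs that read the same input. We
write $R(x,a,b)$ for $(x,a,b)\in R$. Tail patterns of $R$ are defined as for
bodies, with $X$ in place of $I\times I$.

\begin{proposition}\label{prop:core}
Let $A$ and $B$ be programs with input alphabet $X$ and output alphabet $O$, and
let $E\subseteq X^\omega$ and $R\subseteq(X\times O\times O)^\omega$ be
$\omega$-regular. Assume that $R$ has no tail pattern and satisfies
\begin{equation}\label{eq:dif}
R(x,a,b)\wedge R(x,a,b')\wedge R(x,a',b)\ \Longrightarrow\ R(x,a',b').
\end{equation}
Given these data, one can decide whether $R(x,A(x),B(x))$ holds for all $x\in E$.
\end{proposition}

We call the instance \emph{valid} if the answer is yes. We present the algorithm
in Section~\ref{sec:alg} and prove it correct in Sections~\ref{sec:sound}
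and~\ref{sec:complete}.

\subsection{The Algorithm}\label{sec:alg}

First, we separate the two stacks by introducing a word $y\in O^\omega$ that
guesses an admissible output of $B$. Let $R_A=R$, let $R_B(x,b,y)$ hold if there
is an $a$ with $R(x,a,b)$ and $R(x,a,y)$, and define
\[
L_P=\{(x,y)\mid R_P(x,P(x),y)\}\qquad\text{for }P\in\{A,B\}.
\]
In a valid instance, these two languages agree on $E\times O^\omega$. But they
need not be in $\Dtwo$, so Theorem~\ref{thm:delta} does not apply. We restrict
the guess in two ways.

\subparagraph*{Safe Guesses.}
Let $L\subseteq(X\times O)^\omega$. A word $(u,v)\in(X\times O)^+$ is \emph{safe}
for $L$ if for every $x\in E$ with prefix $u$ there is a $y$ with prefix $v$ such
that $(x,y)\in L$. Intuitively, the guess $v$ does not anticipate future inputs.
Let $\Safe(L)$ be the set of all $(x,y)$ whose nonempty prefixes are all safe.
This set is closed and depends only on $L\cap(E\times O^\omega)$.

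\subparagraph*{Marked Guesses.}
Compute a morphism $\eta\colon(X\times O\times O\times O)^+\to S$ that recognizes
the following four $\omega$-regular properties of a quadruple $(x,a,b,y)$:
\begin{enumerate}
\item[(P1)] $x\in E$.
\item[(P2)] $R(x,a,b)$.
\item[(P3)] $R(x,a,y)$.
\item[(P4)] For every $n$, there is a $y'$ with $y'[0,n)=y[0,n)$ and
$R(x,a,y')$.
\end{enumerate}
For $(u,v)\in(X\times O)^+$, let
\[
\type(u,v)=\{\eta(u,a,b,v)\mid a,b\in O^{|u|}\}.
\]
This is a morphism into the finite semigroup of subsets of $S$.

A \emph{marked word} is a triple $(x,y,\mu)$ with $\mu\in\{0,1\}^\omega$. Its
\emph{cuts} are the $n\ge1$ with $\mu(n-1)=1$. They divide $(x,y)$ into
\emph{blocks}. Let $W$ be the set of marked words such that $x\in E$, there are
infinitely many cuts, and all blocks except the first have the same idempotent
type. The set $W$ is $\omega$-regular. By Ramsey's theorem, every $(x,y)$ with
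$x\in E$ has a marking in $W$.

For $P\in\{A,B\}$, we now define
\begin{align*}
L_P^1&=\{(x,y,\mu)\in W\mid(x,y)\in\Safe(L_P)\cap L_P\},\\
L_P^0&=\{(x,y,\mu)\in W\mid(x,y)\in\Safe(L_P)\setminus L_P\}.
\end{align*}

\begin{lemma}\label{lem:pairs}
For $P\in\{A,B\}$, one can construct a machine and two Muller conditions that
present $(L_P^0,L_P^1)$ as a deterministic pair.
\end{lemma}

\begin{proof}
For a residual $E'$ of $E$ and a residual $R'$ of $R_P$, let $C(E',R')$ be the
set of configurations of $P$ with a reading state from which some input $x\in E'$
produces an output $a$ such that $R'(x,a,y)$ holds for no $y$. These finitely
many sets are regular and computable by
Proposition~\ref{prop:known}.\ref{k:reg}. Let $P(u)$ denote the outputs produced
on $u$. Then $(u,v)$ is safe for $L_P$ if and only if
\[
\conf(u)\notin C\bigl(u^{-1}E,\ (u,P(u),v)^{-1}R_P\bigr).
\]
Let $P^+$ be the program that additionally outputs which of these sets contain
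its configuration (Proposition~\ref{prop:known}.\ref{k:pred}). A finite automaton
can keep track of the two residuals. So membership of $(x,y,\mu)$ in $L_P^j$ is
an $\omega$-regular property of $(x,P^+(x),y,\mu)$. The required machine is the
product of $P^+$ with deterministic Muller automata for these two properties.
\end{proof}

The algorithm accepts the instance if and only if the following three tests
succeed:
\begin{enumerate}
\item[(T1)] $(x,B(x))\in L_B$ for all $x\in E$.
\item[(T2)] The pairs $(L_A^0,L_A^1)$ and $(L_B^0,L_B^1)$ pass the tail test.
\item[(T3)] $\Ker(L_A^0,L_A^1)=\emptyset$.
\end{enumerate}
The first is decided by a single-trace check, and the other two are decidable by
Lemmas~\ref{lem:pairs}, \ref{lem:test}, and~\ref{lem:kernel}.

\subsection{Soundness}\label{sec:sound}

\begin{lemma}
If the three tests succeed, then the instance is valid.
\end{lemma}

\begin{proof}
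Let $x\in E$. If $x'\in E$ shares $n$ initial letters with $x$, then $B(x')$
shares $n$ initial letters with $B(x)$, and $(x',B(x'))\in L_B$ by (T1). Hence,
$(x,B(x))\in\Safe(L_B)\cap L_B$. Choose a marking $w=(x,B(x),\mu)\in W$. Then
$w\in L_B^1$.

By (T2) and Lemma~\ref{lem:test}, we have $w\in\cl(L_A^1)$. As $\Safe(L_A)$ is
closed, it contains $(x,B(x))$, so $w\in L_A^0\cup L_A^1$. By the same lemma and
(T3), we have $L_A^0\cap L_B^1=\emptyset$. Thus, $w\in L_A^1$, which implies
$R(x,A(x),B(x))$.
\end{proof}

\subsection{Completeness}\label{sec:complete}

\begin{lemma}
If the instance is valid, then (T1) and (T2) succeed.
\end{lemma}

\begin{proof}
Let $x\in E$, so that $R(x,A(x),B(x))$. The witness $a=A(x)$ shows that
$(x,B(x))\in L_B$, and that $(x,y)\in L_A$ implies $(x,y)\in L_B$. Conversely,
$R(x,a,B(x))$ and $R(x,a,y)$ imply $R(x,A(x),y)$ by~\eqref{eq:dif}. So $L_A$ and
$L_B$ agree on $E\times O^\omega$, and the two pairs are equal.
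\end{proof}

The next lemma is the only place where we use the absence of tail patterns. From
a nonempty kernel, we extract two loops that disagree on (P3). The marking lets
us realize both loops over the same input and the same guess, and safety makes
finitely many exchanges of the loops harmless.

\begin{lemma}
If the instance is valid, then (T3) succeeds.
\end{lemma}

\begin{proof}
Assume that $K=\Ker(L_A^0,L_A^1)$ is nonempty. We construct a tail pattern of
$R$.

For a marked word $w=(x,y,\mu)$, let $\bar w=(x,A(x),B(x),y)$. Validity and the
definition of $L_A^j$ give:
\begin{equation}\label{eq:props}
\text{If $w\in L_A^j$, then $\bar w$ satisfies (P1), (P2), and (P4), and it
satisfies (P3) if and only if $j=1$.}
\end{equation}
Here, (P4) holds because $x\in E$ and all prefixes of $(x,y)$ are safe for $L_A$.

We say that $(s,e)\in S\times S$ \emph{describes} $w$ if $ee=e$, $se=s$, and $w$
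has cuts $n_0<n_1<\cdots$ with $\eta(\bar w[0,n_i))=s$ and
$\eta(\bar w[n_i,n_{i+1}))=e$ for all $i$. By Ramsey's theorem, every $w\in W$ is
described by some pair.

\emph{A limit word.}
Both $L_A^j$ are dense in $K$. So we can inductively choose words
$w_k\in K\cap L_A^{k\bmod2}$, pairs $(s_k,e_k)$ describing them, and numbers
$m_0<m_0'<m_1<m_1'<\cdots$ such that
\begin{itemize}
\item $m_k$ and $m_k'$ are cuts of $w_k$ with $\eta(\bar w_k[0,m_k))=s_k$ and
$\eta(\bar w_k[m_k,m_k'))=e_k$, and
\item $w_{k+1}$ agrees with $w_k$ on the first $m_k'$ letters.
\end{itemize}
Let $w_*=(x_*,y_*,\mu_*)$ be the limit of the $w_k$. As outputs depend only on
the inputs read so far, $\bar w_*$ agrees with $\bar w_k$ on the first $m_k'$
letters.

We claim that $w_*\in W$. It has infinitely many cuts, and any finite initial
sequence of its blocks is one of some $w_k$. So all its blocks except the first
have the same idempotent type $t$. Moreover, $w_*$ and $w_0$ share their first
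two blocks. Hence, for every $i$, their $i$-th blocks have the same type. By the
definition of types, there are $a,b\in O^\omega$ such that $(x_*,a,b,y_*)$ has,
block by block, the same $\eta$-values as $\bar w_0$. Since $\eta$ recognizes
(P1), we get $x_*\in E$, which proves the claim.

As $\Safe(L_A)$ is closed, it contains $(x_*,y_*)$. Therefore, $w_*\in L_A^j$ for
some $j\in\{0,1\}$.

\emph{Two loops.}
Some pair $(s,e)$ equals $(s_k,e_k)$ for infinitely many $k$ with
$k\bmod2\neq j$. By Ramsey's theorem, there are $k_0<k_1<\cdots$ among these and
an $f\in S$ with
\[
\eta\bigl(\bar w_*[m_{k_i},m_{k_{i+1}})\bigr)=f\qquad\text{for all }i.
\]
All prefixes $\bar w_*[0,m_{k_i})$ have the value $s$, so $sf=s$. Each displayed
infix begins with an infix of the idempotent value $e$, so $ef=f$. Also recall
that $se=s$.

Let $(\hat u,\hat a,\hat b,\hat v)=\bar w_*[0,m_{k_0})$ and
$(u,a_1,b_1,v)=\bar w_*[m_{k_0},m_{k_1})$. Every infix of $(x_*,y_*)$ between two
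cuts has the type $t$. Applied to $[m_{k_0},m_{k_0}')$, this shows $e\in t$, and
applied to $[m_{k_0},m_{k_1})$, it shows $t=\type(u,v)$. Thus, there are
$a_0,b_0\in O^{|u|}$ such that
\[
\eta(u,a_0,b_0,v)=e,\qquad\text{while}\qquad\eta(u,a_1,b_1,v)=f.
\]
Let $x=\hat uu^\omega$ and $y=\hat vv^\omega$. For $\sigma\in\{0,1\}^\omega$, let
$a_\sigma=\hat a\,a_{\sigma(0)}a_{\sigma(1)}\cdots$ and
$b_\sigma=\hat b\,b_{\sigma(0)}b_{\sigma(1)}\cdots$.

If $\sigma$ has infinitely many $1$'s, then $ef=f$ shows that
$(x,a_\sigma,b_\sigma,y)$ has a factorization with the values $s,f,f,\ldots$,
like $\bar w_*$. Otherwise, $se=sf=s$ shows that it has one with the values
$s,e,e,\ldots$, like $\bar w_{k_0}$. We have $w_*\in L_A^j$ and
$w_{k_0}\in L_A^{1-j}$. So by~\eqref{eq:props}, the quadruple
$(x,a_\sigma,b_\sigma,y)$ satisfies (P2) and (P4) for every $\sigma$, and
\begin{equation}\label{eq:differ}
\text{exactly one of $R(x,a_{0^\omega},y)$ and $R(x,a_{1^\omega},y)$ holds.}
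\end{equation}

\emph{The tail pattern.}
Let $\sigma$ and $\sigma'$ agree at all positions from $n$ on. By (P4), there is
a $y'$ with the prefix $\hat vv^n$ and $R(x,a_\sigma,y')$. The quadruples
$(x,a_\sigma,b_\sigma,y')$ and $(x,a_{\sigma'},b_{\sigma'},y')$ each consist of a
prefix of length $|\hat vv^n|$ and value $s$, followed by the same suffix. Since
$\eta$ recognizes (P3), we get $R(x,a_{\sigma'},y')$. By (P2), we also have
$R(x,a_{\sigma'},b_{\sigma'})$. Now~\eqref{eq:dif} yields
$R(x,a_\sigma,b_{\sigma'})$.

Finally, suppose that $R(x,a_{1^\omega},b_{0^\omega})$. We also have
$R(x,a_{0^\omega},b_{0^\omega})$. By~\eqref{eq:dif}, each of
$R(x,a_{0^\omega},y)$ and $R(x,a_{1^\omega},y)$ then implies the other,
contradicting~\eqref{eq:differ}. So $R(x,a_{1^\omega},b_{0^\omega})$ fails.
Altogether, the words $\hat u,\hat a,\hat b$ and $u,a_0,a_1,b_0,b_1$ form a tail
pattern of $R$, contrary to our assumption.
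\end{proof}

This completes the proof of Proposition~\ref{prop:core}.

\subsection{Proof of the Classification}

Let $N$ be the number of residuals of the body $\psi$, and let $P,\iota,g,g'$ be
an instance with input alphabet $X$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Lemmas~\ref{lem:corner} and~\ref{lem:tail}. So assume that
$\psi$ has neither a corner nor a tail pattern. We treat the pairs of inputs
separately for each prefix $(u,u')\in(X\times X)^N$. Let $\psi'$ be the residual
of $\psi$ by $((\iota(u),\iota(u')),P(u),P(u'))$, which is deep. We define an
instance of Proposition~\ref{prop:core} over the input alphabet $X\times X$:
\begin{itemize}
\item $A$ runs $P$ from $\conf(u)$ on the first component, and $B$ runs $P$ from
$\conf(u')$ on the second.
\item $E=\{(x,x')\mid ux\in g\text{ and }(ux,u'x')\in g'\}$.
\item $R=\{((x,x'),a,b)\mid((\iota(x),\iota(x')),a,b)\in\psi'\}$.
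\end{itemize}
A violation of~\eqref{eq:dif} would be a corner of $\psi$. A tail pattern of $R$
would give one of $\psi$, by applying $\iota$ and prepending the word that
defines $\psi'$. So Proposition~\ref{prop:core} applies. The formula holds if and
only if all of these finitely many instances are valid.

Now assume in addition that $\psi$ has no cross. If $(d,a,b')$ and $(d,a',b)$ are
in $\psi'$, then so is $(d,a,b)$: otherwise, we would have a corner or a cross,
depending on whether $(d,a',b')\in\psi'$. Hence, $(d,a,b)\in\psi'$ holds if and
only if $(d,a)$ and $(d,b)$ lie in the respective projections of $\psi'$. So each
prefix $(u,u')$ is handled by two single-trace checks on the inputs that extend
it, one for each trace. For fixed $\psi$, there are polynomially many prefixes,
and $P(u)$ and $P(u')$ are computable in polynomial time by
Proposition~\ref{prop:known}.\ref{k:reg}. Thus, the problem is in polynomial
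time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
The lower bound is Lemma~\ref{lem:corner}. If $\psi$ is one-sided, then
membership of $(d,a,b)$ in $\psi$ depends on $b$ only through $b[0,N)$. For
$b=P(x')$, this prefix is a computable function of $x'[0,N)$. Hence,
\[
\{(x,a)\mid\text{there is an $x'$ with }(x,x')\in g'\text{ and }
((\iota(x),\iota(x')),a,P(x'))\in\psi\}
\]
is effectively $\omega$-regular. A single-trace check decides whether it contains
$(x,P(x))$ for all $x\in g$.
\end{proof}

\section{Conclusion}

For deterministic, input-enabled recursive programs and formulas with two
input-guarded trace quantifiers, we have determined exactly which
$\omega$-regular bodies admit model-checking. For universal formulas, the two
stacks need not be synchronized at all, provided that the body has neither a
corner nor a tail pattern. On the way, we have shown that $\Dtwo$ is the exact
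topological border for the equivalence problem of $\omega$-DPDA.

Several questions remain. Our lower bounds choose the guards, so the border for a
single fixed guard may be different. We have not bounded the complexity of the
reduction to DPDA equivalence. Finally, we have not treated three or more traces.
There, bodies such as
$\G\bigl((o_\pi\oplus o_{\pi'})\leftrightarrow o_{\pi''}\bigr)$ have no corner
for any division of the traces into two groups, but our method of separating the
stacks does not apply to them.

\end{document}
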